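# A Temperature-Uniform Log-Sobolev Inequality and Polynomial Annealing Guarantees for InfoNCE

Claude

*Autonomous unpublished manuscript*

## Abstract

The simulated annealing view of contrastive learning predicts energy barriers proportional to the inverse temperature $\beta$, and therefore prescribes logarithmically slow cooling. We prove that, for instance discrimination on large data sets, the effective barrier does not grow with $\beta$. On every sphere $S^{d-1}$ with $d\ge3$, and for arbitrarily weak noise, the population InfoNCE free energy satisfies a log-Sobolev inequality whose constant is independent of $\beta$. Langevin training therefore reaches aligned and uniform representations from every initialization. At a fixed noise level, the time needed is nearly linear in $\beta$ and independent of the number of samples, once that number exceeds a polynomial in $\beta$. In this regime every schedule $\beta(t)=(t+K)^\alpha$ with $0<\alpha<1$ succeeds, while schedules with $\alpha>1$ can fail. Reducing the noise logarithmically, with a constant that depends only on $d$, drives the unscaled loss to its global minimum.

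## 1 Introduction

Instance discrimination trains $N=2n$ unit vectors $Z=(z_1,\dots,z_N)$, two views of each of $n$ data points, by asking every view to recognize its partner. If $i'$ denotes the partner of $i$, the InfoNCE loss [2, 3] is
$$
\mathcal L(Z,\beta)=-\frac1N\sum_{i=1}^N\log\frac{\exp(\beta\,z_i\cdot z_{i'})}{\sum_{k\ne i}\exp(\beta\,z_i\cdot z_k)}.\tag{1}
$$
As $N\to\infty$, the optimal representations are *aligned*, meaning that partners coincide, and *uniform* on the sphere [4]. Much less is known about whether training finds them. The objective has many other stationary configurations [9], and the recent low-temperature analysis in [8] concerns its geometry and leaves the dynamics aside.

Chaudhry [1] proposed to study the dynamics as simulated annealing [6, 7]. For large $\beta$, the loss is close to $\beta U_0$, where $U_0(Z)=\frac1N\sum_i(\max_{k\ne i}z_i\cdot z_k-z_i\cdot z_{i'})$. Barriers of $U_0$ then suggest relaxation times exponential in $\beta$ and a schedule $\beta\propto\ln t$. Three questions remain after that work. The admissible schedule constant is unknown, and is expected there to deteriorate with the number of negatives. The faster schedules used in practice [5] have no guarantee. Finally, minimizing $U_0$ does not imply uniformity, because total collapse also minimizes $U_0$.

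We answer all three questions for large data sets. Our main result is a log-Sobolev inequality for the InfoNCE free energy that is uniform in the temperature. It gives a schedule constant that depends only on the dimension, and it places the threshold for power-law schedules at linear growth. The resulting convergence is to alignment and uniformity. The proof rests on a screening property: the negatives can create a potential with high ridges, but only at a cost in dissipation that pays for removing those ridges from the analysis. To our knowledge, this is the first global convergence rate for InfoNCE in fixed dimension that is polynomial in $\beta$ and independent of $N$.

## 2 Theoretical Framework

Let $M=S^{d-1}$ with $d\ge3$, let $m=d-1$, and let $\sigma$ be the uniform probability measure on $M$. Densities are taken with respect to products of $\sigma$, and $\nabla$ is the Riemannian gradient. The letters $c,C$ denote positive constants that **depend only on $d$** and may change between occurrences.

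### 2.1 The Langevin Model

Write the positive pairs as $(x_a,y_a)$, $1\le a\le n$, and let $H=N\mathcal L$. We study
$$
\mathrm dZ_t=-\frac{\gamma(t)}{\beta(t)}\,\nabla H(Z_t,\beta(t))\,\mathrm dt+\sqrt{2/\beta(t)}\;\mathrm d\mathbf W_t\tag{2}
$$
on $M^N$, for smooth schedules $\beta,\gamma\ge1$. At fixed parameters the Gibbs measure is proportional to $e^{-\gamma H}$, so $1/\gamma$ is the noise level in units of the loss.

The choice $\gamma=\beta$ gives the SDE of [1], with the loss summed over anchors instead of averaged. The choice $\gamma=1$ uses the scaled loss $H/\beta$ as the potential, as in the convergence argument of [1]. Appendix A discusses this normalization.

### 2.2 InfoNCE as a Population Free Energy

For $b>0$, define
$$
v_b=\int e^{-b|x-y|^2/2}\,\sigma(\mathrm dy),\qquad k_b(x,y)=v_b^{-1}e^{-b|x-y|^2/2},\qquad k=k_\beta .
$$
For a probability measure $\mu$ on $M$, set
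$$
u_\mu(x)=\int k(x,y)\,\mu(\mathrm dy),\qquad w_\mu(x)=\int\frac{k(x,y)}{u_\mu(y)}\,\mu(\mathrm dy),
$$
$$
F(\mu)=\int\log u_\mu\,\mathrm d\mu,\qquad \Psi_\mu=\log u_\mu+w_\mu .
$$
Here $u_\mu$ is a kernel density estimate, and $w_\mu(x)$ is the total softmax weight that the anchors give to a negative at $x$. The functional $F$ is the uniformity term of [4], and $\Psi_\mu$ is its first variation. We drop the subscript when $\mu$ is clear.

**Proposition 1 (Properties of the Repulsion).** *For every $\beta\ge1$ and every probability measure $\mu$:*

*(a) $F(\mu)\ge\int u\log u\,\mathrm d\sigma\ge0$.*

*(b) $\int w\,\mathrm d\mu=1$ and $\int w\,\mathrm d\sigma=\int u^{-1}\mathrm d\mu\le1$.*

*(c) The measure $u^{-1}\mu$ gives mass at most $C\beta^{-m/2}$ to each ball of radius $\beta^{-1/2}$, and*
$$
\sup_x\int(1+\beta|x-y|^2)\frac{k(x,y)}{u(y)}\,\mu(\mathrm dy)\le C .
$$
*In particular, $0\le w\le C$.*

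Let $p$ be a probability density on $M^2$, describing a positive pair, and let $\mu=\mu_p$ be the average of its two marginals. Define
$$
\omega=k_{2\gamma\beta}\,\sigma^{\otimes2},\qquad \Phi_\mu(x,y)=\beta|x-y|^2+\Psi_\mu(x)+\Psi_\mu(y).
$$
Under $\omega$, both views are uniform and their distance is of order $(\gamma\beta)^{-1/2}$. The *free energy* and the *dissipation* are
$$
\mathcal G(p)=\mathrm{KL}(p\,\|\,\omega)+2\gamma F(\mu),\qquad
\mathcal I(p)=\int|\nabla(\log p+\gamma\Phi_\mu)|^2\,p\,\mathrm d\sigma^{\otimes2}.
$$
Up to an additive constant, $\mathcal G$ is $\int p\log p$ plus $2\gamma$ times the population InfoNCE loss. Proposition 1(a) gives $\mathcal G\ge0=\mathcal G(\omega)$.

For a finite configuration with empirical measure $\mu_Z=\frac1N\sum_i\delta_{z_i}$, we track the excess loss, the misalignment and the non-uniformity:
$$
\mathrm{Ex}=\mathcal L(Z,\beta)-\min\mathcal L(\cdot,\beta),\qquad
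\mathrm{Al}=\frac1n\sum_a|x_a-y_a|^2,\qquad
\mathrm{Un}=\int u_{\mu_Z}\log u_{\mu_Z}\,\mathrm d\sigma .
$$
A subscript $t$ means evaluation at $(Z_t,\beta(t))$.

## 3 Main Convergence Guarantees

We state the functional inequality first, then its consequences for annealing, and finally the non-asymptotic estimate behind them.

### 3.1 Equilibrium at Fixed Temperature

**Theorem 2 (Temperature-Uniform Log-Sobolev Inequality).** *There is $C=C(d)$ such that, for all $\beta,\gamma\ge1$ and every smooth positive probability density $p$ on $M^2$,*
$$
\mathcal G(p)\le e^{C\gamma}\,\mathcal I(p).
$$

In particular, $\omega$ is the only stationary density at every temperature and noise level. A barrier of height $h$ in the loss normally produces a factor $e^{\gamma h}$. In this sense, Theorem 2 bounds the effective barrier by $C(d)$, although the loss itself varies by an amount of order $\beta$.

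### 3.2 Global Convergence under Annealing

Let $C_*=C_*(d)$ be the constant in Theorem 5 below.

**Theorem 3 (Global Convergence for Logarithmic and Polynomial Annealing).** *Let $0<\alpha<1$. Consider one of the following schedules, with any $K$ for which $\beta,\gamma\ge1$:*

1. *$\gamma=\beta=\eta\ln(t+K)$, where $0<\eta<1/C_*$;*
2. *$\beta=(t+K)^\alpha$ and $\gamma=\eta\ln(t+K)$, where $0<\eta<(1-\alpha)/C_*$;*
3. *$\beta=(t+K)^\alpha$ and $\gamma$ constant.*

*There are $t_0,\kappa>0$, depending only on $d$ and the schedule, such that for all $t\ge t_0$, all $N\ge t^{C_*(C_*+1)}$, and every initialization,*
$$
\mathbb E\,\mathrm{Ex}_t\le\frac{2C_*}{\gamma(t)},\qquad
\mathbb E\,\mathrm{Al}_t\le\frac{2C_*}{\gamma(t)\beta(t)},\qquad
\mathbb E\,\mathrm{Un}_t\le t^{-\kappa}.
$$

Case 1 justifies the logarithmic schedule of [1] with a constant independent of the number of negatives. Cases 2 and 3 include square-root cooling. In cases 1 and 2, the *unscaled* excess loss tends to zero.

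The next result shows that the exponent $1$ is the threshold.

**Proposition 4 (Non-Convergence for Superlinear Annealing).** *If all embeddings start at one point $e\in M$, then for every schedule,*
$$
\mathbb E\,\frac1N\sum_i(z_i(t)\cdot e)^2\ \ge\ 1-C\int_0^t\frac{\gamma(s)}{\beta(s)}\Big(1+\frac{\beta(s)^d}{N}\Big)\mathrm ds .
$$

For the uniform distribution, this second moment is $1/d$. Take $\alpha>1$, with $\gamma$ constant or logarithmic and $K$ large. The second moment then stays above $0.9$ whenever $N\ge\beta(t)^d$, so the embeddings do not become uniform.

### 3.3 Finite-Time Convergence Rate

**Theorem 5 (Finite-Time Convergence Rate).** *There is $C_*=C_*(d)$ with the following property. Let $1\le s\le t$ and $0\le\varepsilon\le1$. Suppose that, throughout $[t-s,t]$,*
$$
\beta e^{C_*\gamma}\le\tau,\qquad \frac{|\dot\beta|}{\beta}+\frac{|\dot\gamma|}{\gamma}\le\frac{\varepsilon}{\tau}.
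$$
*Put $\Delta=\varepsilon+\tau e^{-s/\tau}+\tau^{C_*}N^{-1/C_*}$. Then, for every even $N$ and every initialization,*
$$
\mathbb E\,\mathrm{Ex}_t\le\frac{C_*(1+\Delta)}{\gamma(t)},\qquad
\mathbb E\,\mathrm{Al}_t\le\frac{C_*(1+\Delta)}{\gamma(t)\beta(t)},\qquad
\mathbb E\,\mathrm{Un}_t\le\frac{\Delta}{\gamma(t)}.
$$

The three terms in $\Delta$ measure the lag behind the schedule, the memory of the initialization and the finite-sample error. Monotonicity is not required, so slow cosine schedules are covered.

For fixed $\gamma$ and a large fixed $\beta$, the theorem gives relaxation in time $O(\beta\log\beta)$. Proposition 4 shows that time $\Omega(\beta)$ is necessary. This factor $\beta$ is just the inverse of the diffusion coefficient in (2).

## 4 Connection to Mean-Field Optimization

The closest general results are those of Chizat [10] and Nitanda, Wu and Suzuki [11]. They prove exponential convergence for convex functionals when the frozen Gibbs measures, here proportional to $e^{-\gamma\Phi_\mu}$, satisfy a log-Sobolev inequality uniformly in $\mu$.

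Even setting convexity aside, this route cannot give Theorem 2. If $\mu$ is uniform on an equator, then $\log u\ge0$ on that equator, while $\log u=-\beta+O(\log\beta)$ at both poles. The frozen potential has two wells separated by a barrier of order $\beta$. We retain the comparison with a frozen measure from [10, 11], but modify the potential first, and we use Proposition 1 in place of convexity.

Relations between mean-field and finite-particle log-Sobolev inequalities are developed in [12–14]. We prove the version we need, with polynomial dependence on $\beta$, using the entropy chain rule as in [12]. Following the free energy along an annealing schedule is the method of [18, 10].

The functional $F$ is also the regularized entropy of the blob method [15], and our proof of Proposition 1(a) adapts the square-root-kernel argument used there. Diffusive limits of related nonlocal equations are studied in [16].

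## 5 Geometric Analysis

A high ridge of $\Psi_\mu$ consists of embeddings, and those embeddings repel one another. A large density contrast therefore forces a large dissipation. The following lemma, which is the main new step, makes this quantitative.

**Lemma 6 (Screening).** *Let $\beta,\gamma\ge1$, let $p$ be a smooth positive probability density on $M^2$, and let $\mu=\mu_p$. There is a Lipschitz function $\chi$ on $M$ such that*
$$
\|\chi-\log u\|_\infty\le C,\qquad
\int|\nabla\chi|^2\,\mathrm d\mu+\int|\nabla\chi|^2u\,\mathrm d\sigma\le e^{C\gamma}\,\mathcal I(p).
$$

Thus $\Psi$ is a bounded function plus a function whose gradient is controlled by the dissipation. It is essential that the first constant is independent of both $\beta$ and $\gamma$.

The construction works at the kernel scale $\beta^{-1/2}$. Where the local dissipation is small, $pe^{\gamma\Phi}$ is almost constant, and its value determines $u$ up to a bounded factor. We define $\chi$ from that value. Elsewhere we take $\chi=\log u$, and the local dissipation pays for the gradient. The principle that small dissipation forces local equilibrium comes from the theory of hydrodynamic limits [17].

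## 6 Conclusion and Future Work

For instance discrimination on large data sets, a low softmax temperature causes no exponential slowdown. It can be lowered at any sublinear power-law rate, and our logarithmic restriction concerns only the noise level.

The results have limits. Our constants grow at least exponentially with $d$, so they are not numerically informative for large embedding dimensions. We require $N$ to exceed a polynomial in $\beta e^{\gamma}$, and make no claim about $t\to\infty$ at fixed $N$. Guaranteeing excess loss $\varepsilon$ costs a factor $e^{C/\varepsilon}$. The borderline $\alpha=1$, general augmentation graphs, mini-batches and parametrized encoders are not treated.

## A Assumptions for Convergence Theorems

### A.1 Setting

The embeddings are free variables, the similarity is the inner product, and the positive pairs form a perfect matching. We make no assumption on barriers or critical points. The generator of (2) is $\beta^{-1}(\operatorname{div}\nabla-\gamma\nabla H\cdot\nabla)$.

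Summing the loss over anchors keeps the force on an embedding independent of $N$. With the averaged loss and the same noise, that force would vanish as $N\to\infty$.

### A.2 Quoted Results

We say that a probability measure $\nu$ satisfies $\mathrm{LSI}(A)$ if $\mathrm{KL}(f\nu\,\|\,\nu)\le A\int|\nabla f|^2/f\,\mathrm d\nu$ for all positive Lipschitz densities $f$.

* **(F1)** For $d\ge3$, the measures $k_b(x,\cdot)\sigma$, including $\sigma$ itself, satisfy $\mathrm{LSI}(C)$ uniformly in $b\ge0$ and $x$. See [19] and [20, Eq. (2)].
* **(F2)** If $\nu$ satisfies $\mathrm{LSI}(A)$, then the normalization of $e^{-V}\nu$ satisfies $\mathrm{LSI}(Ae^{\sup V-\inf V})$ [21].
* **(F3)** For bounded $h$, the entropy inequality reads $\int h\,\mathrm d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^h\,\mathrm d\nu$.

We also use the elementary bounds $cb^{-m/2}\le v_b\le Cb^{-m/2}$ and $|b\,\partial_b\log v_b|\le C$ for $b\ge1$.

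## B Proofs of Main Convergence Results

### B.1 Proof of Lemma 6 (Screening)

Replacing $p$ by $\frac12(p(x,y)+p(y,x))$ leaves $\mu$ and $\Phi$ unchanged. It does not increase $\mathcal I$, which is convex in $p$ for fixed $\Phi$. We therefore assume that $p$ is symmetric.

If $\beta\le\beta_0(d)$, then $|\log u|\le2\beta_0$ and we take $\chi=0$. Assume from now on that $\beta>\beta_0$. We will choose constants $r$, then $R$, then $\beta_0$ and $L$, all depending only on $d$.

**Part 1: Rescaling and envelopes.** Transfer all functions to the sphere $\mathbb S=\sqrt\beta\,M$. Denote its volume measure by $\mathrm dx$, its total volume by $\mathcal V$, its geodesic distance by $\rho$, and its closed balls by $B(x,s)$. Distances and gradients refer to $\mathbb S$ until the end of the proof.

Unit balls have volume at least $c$, balls of radius $s$ have volume at most $Cs^m$, and $\frac2\pi\rho(x,y)\le|x-y|\le\rho(x,y)$. For any measure $\nu$ and $h\ge0$, Fubini's theorem gives
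$$
\int h\,\mathrm d\nu\le C\int\Big(\sup_{B(z,1)}h\Big)\,\nu(B(z,1))\,\mathrm dz.\tag{3}
$$
Put $P=p/\mathcal V$ and identify $\mu$ with its density. Then
$$
\mu(x)=\int P(x,y)\,\mathrm dy,\qquad u(x)=c_\beta\int e^{-|x-y|^2/2}\mu(y)\,\mathrm dy,\qquad \Phi=|x-y|^2+\Psi(x)+\Psi(y),
$$
where $c\le c_\beta\le C$. Define
$$
g=Pe^{\gamma\Phi},\qquad D(x)=\int|\nabla\log g|^2P\,\mathrm dy=4\int|\nabla\sqrt g|^2e^{-\gamma\Phi}\,\mathrm dy .
$$
The gradient acts on both variables, so $\int D\,\mathrm dx=\mathcal V\,\mathcal I(p)/\beta$.

Introduce the local mass and two envelopes:
$$
q(x)=\int_{B(x,1)}\mu,\qquad Q(x)=\max_z q(z)e^{-\rho(x,z)},\qquad E(x)=e^{L\gamma}\int e^{-\rho(x,z)}D(z)\,\mathrm dz .
$$
Each of $Q$ and $E$ changes by a factor of at most $e^{\rho(x,z)}$ between $x$ and $z$. We have
$$
u(x)\ge c\,e^{-(\rho(x,z)+1)^2/2}q(z),\qquad u\le CQ,\qquad |\nabla u|^2\le CuQ.\tag{4}
$$
The first bound follows by restricting the integral to $B(z,1)$. The other two follow from (3) and $q(z)\le e^{\rho(x,z)}Q(x)$, with Cauchy–Schwarz applied first for the gradient. Proposition 1(c) then gives
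$$
\log u\le\Psi\le\log Q+C.\tag{5}
$$
Finally, set
$$
\Gamma=2\gamma+1,\qquad G(x)=\Big(\int_{B(x,1)^2}g\Big)^{1/\Gamma}.
$$
On $B(x,1)^2$ we have $\Phi\le2\log Q(x)+C$, and this set has $P$-mass at most $Q(x)$. Hence
$$
G\le C_1Q,\qquad C_1=C_1(d).\tag{6}
$$

Call $x_0$ a *quiet peak* if $E(x_0)\le Q(x_0)=q(x_0)$. In Parts 2 and 3, fix a quiet peak and write $q_0=q(x_0)$. By the definition of $E$,
$$
\int_{B(x_0,s)}D\le e^{s-L\gamma}q_0.\tag{7}
$$

**Part 2: At a quiet peak, at least half of the partners are close.** Let $y\ne-x_0$ satisfy $\rho(x_0,y)>2r$. Let $O_s$ be the rotation through angle $s/\sqrt\beta$ in the plane spanned by $x_0$ and $y$ that moves $x_0$ toward $y$. It preserves volume and moves every point with speed at most $1$.

For $x\in B(x_0,1)$, projection onto this plane gives
$$
O_sx\cdot y=\lambda\beta\cos\frac{\rho'-s}{\sqrt\beta},\qquad \tfrac12\le\lambda\le1,\qquad |\rho'-\rho(x_0,y)|\le1 .
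$$
Thus $2r-1\le\rho'\le\pi\sqrt\beta+1$, and
$$
\frac{\mathrm d}{\mathrm ds}|O_sx-y|^2=-2\lambda\sqrt\beta\,\sin\frac{\rho'-s}{\sqrt\beta}.
$$
For $0\le s\le1$, this derivative is at most $2$. For $1\le s\le r$, the number $\rho'-s$ lies in $[s-1,\pi\sqrt\beta-(s-1)]$, so the derivative is at most $-(s-1)/2$. These bounds include nearly antipodal partners.

By (4) and (5), $\Psi(O_sx)\le\log q_0+s+C$ and $\Psi(x)\ge\log q_0-C$. Consequently,
$$
\Phi(O_sx,y)-\Phi(x,y)\le C+s-\tfrac14(s-1)_+^2\qquad(0\le s\le r).
$$
The right side is at most $C$ for all $s$. For large $r$, it is at most $-r^2/5$ at $s=r$.

Multiply the inequality
$$
g(x,y)\le2g(O_rx,y)+2r\int_0^r|\nabla\sqrt g|^2(O_sx,y)\,\mathrm ds
$$
by $e^{-\gamma\Phi(x,y)}$. Integrate over $x\in B(x_0,1)$, change variables by $O_s$, and then integrate over $y$. This gives
$$
\int_{B(x_0,1)\times B(x_0,2r)^c}P\le2e^{-r^2/5}\int_{B(x_0,r+1)}\mu+r^2e^{C\gamma}\int_{B(x_0,r+1)}D .
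$$
By (3), the first integral on the right is at most $Cr^me^rq_0$. Fix $r$ so that the first term is at most $q_0/4$. By (7), the second term is at most $q_0/4$ once $L$ is large.

Therefore $B(x_0,2r)^2$ has $P$-mass at least $q_0/2$. On this set, (4) and (5) give $\Phi\ge2\log q_0-C$. It follows that
$$
\int_{B(x_0,2r)^2}g\ge(c_1q_0)^\Gamma,\qquad c_1=c_1(d).\tag{8}
$$

**Part 3: Local equilibrium.** We claim that there is $c_0=c_0(d)$, *independent of $R$*, with the following property. For any $R\ge2r$, if $\beta_0$ and $L$ are large enough in terms of $d$ and $R$, then
$$
G\ge c_0q_0\quad\text{on }B(x_0,R).\tag{9}
$$
Let $\Omega=B(x_0,R+1)^2$, and let $C_R$ denote constants depending on $d$ and $R$. For large $\beta_0$, the ball $B(x_0,R+1)$ is $2$-bi-Lipschitz to a Euclidean ball. Hence $\Omega$ has Poincaré constant at most $C_R$.

On $\Omega$, (5) gives $\Phi\le2\log q_0+C_R$. If $b$ is the mean of $\sqrt g$ on $\Omega$, then (7) yields
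$$
\int_\Omega(\sqrt g-b)^2\le C_R\int_\Omega|\nabla\sqrt g|^2\le e^{(C_R-L)\gamma}q_0^\Gamma .
$$
Put $\xi=(c_1q_0)^{\Gamma/2}$, and let $\vartheta\in[c,1]$ be the ratio of the volumes of balls of radii $1$ and $2r$. Since $\Gamma\le3\gamma$, we can choose $L$ independently of $\gamma$ so that
$$
\|\sqrt g-b\|_{L^2(\Omega)}\le\vartheta\xi/4 .
$$
By (8) and the triangle inequality, $b\,|B(x_0,2r)|\ge3\xi/4$. For $x\in B(x_0,R)$, a second use of the triangle inequality gives
$$
G(x)^{\Gamma/2}\ge b\,|B(x,1)|-\vartheta\xi/4\ge\vartheta\xi/2 .
$$
Thus $G(x)\ge(\vartheta/2)c_1q_0$, which proves (9).

Now fix $R\ge2r$ with $C_1e^{-R}<c_0$, and then fix $\beta_0$ and $L$.

**Part 4: Comparability where the dissipation is small.** We show that
$$
cQ\le G\le CQ\quad\text{and}\quad cQ\le u\le CQ\qquad\text{on }\{E\le Q\}.\tag{10}
$$
The upper bounds are in (4) and (6). For the lower bounds, suppose that $E(x)\le Q(x)$. Choose $x_0$ with $Q(x)=q(x_0)e^{-\rho_0}$, where $\rho_0=\rho(x,x_0)$. Then
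$$
Q(x_0)\le e^{\rho_0}Q(x)=q(x_0),\qquad E(x_0)\le e^{\rho_0}E(x)\le q(x_0).
$$
So $x_0$ is a quiet peak.

Suppose that $\rho_0>R$, and let $x_1$ lie at distance $R$ from $x_0$ on a shortest geodesic to $x$. Then (9) and (6) give
$$
c_0q_0\le G(x_1)\le C_1Q(x_1)\le C_1e^{\rho_0-R}Q(x)=C_1e^{-R}q_0,
$$
contrary to the choice of $R$. Hence $\rho_0\le R$. Since $q_0\ge Q(x)$, the lower bounds in (10) follow from (9) and (4).

**Part 5: Construction of $\chi$.** Differentiate $G^\Gamma$ by rotating both integration variables together. This gives $|\nabla G^\Gamma(x)|\le\sqrt2\int_{B(x,1)^2}|\nabla g|$. On $\{E\le Q\}$, Cauchy–Schwarz, (5) and (10) imply
$$
|\nabla\log G|^2\le G^{-\Gamma}\int_{B(x,1)^2}g\,|\nabla\log g|^2\le G^{-\Gamma}e^{C\gamma}Q^{2\gamma}\int_{B(x,1)}D\le e^{C\gamma}\frac Eu.\tag{11}
$$
Define
$$
\zeta=\min\{1,(2-2E/Q)_+\},\qquad \chi=\zeta\log G+(1-\zeta)\log u .
$$
The function $\zeta$ is $4$-Lipschitz and vanishes on $\{E\ge Q\}$. Thus (10) gives $|\chi-\log u|\le C$.

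On $\{E<Q/2\}$ we have $\chi=\log G$. Almost everywhere on the complement,
$$
|\nabla\chi|\le\zeta|\nabla\log G|+|\nabla\log u|+C,
$$
and (4) gives $1+|\nabla\log u|^2\le CQ/u\le CE/u$ there. Together with (11), this proves
$$
|\nabla\chi|^2\le e^{C\gamma}E/u\quad\text{almost everywhere on }\mathbb S .
$$
By Proposition 1(c), the measure $(1+\mu/u)\,\mathrm dx$ gives mass at most $C$ to every unit ball. Using (3) and the definition of $E$, we obtain
$$
\int|\nabla\chi|^2(\mu+u)\,\mathrm dx\le e^{C\gamma}\int E\,(1+\mu/u)\,\mathrm dx\le e^{C\gamma}\int D\,\mathrm dx .
$$
Multiplying by $\beta/\mathcal V$ gives the required estimate on $M$. ∎

### B.2 Proof of Theorem 2 (Temperature-Uniform Log-Sobolev Inequality)

**Part 1: The reference measure.** Let $f$ be a density with respect to $\omega$, and let $f_1(x)=\int f(x,y)k_{2\gamma\beta}(x,y)\,\sigma(\mathrm dy)$. Rotating both variables and applying Cauchy–Schwarz gives
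$$
\int\frac{|\nabla f_1|^2}{f_1}\,\mathrm d\sigma\le2\int\frac{|\nabla f|^2}{f}\,\mathrm d\omega .
$$
Split the relative entropy into its marginal and conditional parts, and apply (F1) to each. It follows that $\omega$ satisfies $\mathrm{LSI}(C)$ uniformly in $\beta$ and $\gamma$.

**Part 2: A bounded potential.** Take $\chi$ from Lemma 6, and choose $A=A(d)$ with $|\chi-\log u|\le A$ and $w\le A$. Set
$$
T=2A+2,\qquad \widetilde\Psi=\Psi-(\chi-T)_++(-\chi-T)_+ .
$$
Then $|\widetilde\Psi|\le2A+T$ and $|\nabla(\Psi-\widetilde\Psi)|\le|\nabla\chi|$ almost everywhere.

Where $\chi\ge-T$, we have $\widetilde\Psi\le\Psi\le u+w-1$. Where $\chi<-T$, we have $\widetilde\Psi\le2A-T\le u+w-1$. Proposition 1(b) therefore gives
$$
\int\widetilde\Psi\,\mathrm d\sigma\le1.\tag{12}
$$
Let $\widehat\omega=\mathcal Z^{-1}e^{-\gamma(\widetilde\Psi(x)+\widetilde\Psi(y))}\omega$ be the corresponding probability measure. By Part 1, (F2) and Lemma 6,
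$$
\mathrm{KL}(p\|\widehat\omega)\le e^{C\gamma}\Big(2\mathcal I(p)+4\gamma^2\int|\nabla\chi|^2\,\mathrm d\mu\Big)\le e^{C\gamma}\mathcal I(p).\tag{13}
$$

**Part 3: Comparison with the free energy.** Both marginals of $\omega$ equal $\sigma$, so Jensen's inequality and (12) give $\log\mathcal Z\ge-2\gamma$. Proposition 1(b) gives $\int\Psi\,\mathrm d\mu=F(\mu)+1$. Hence
$$
\mathrm{KL}(p\|\widehat\omega)=\mathrm{KL}(p\|\omega)+2\gamma\int\widetilde\Psi\,\mathrm d\mu+\log\mathcal Z\ \ge\ \mathcal G(p)-2\gamma\int(\chi-T)_+\,\mathrm d\mu.\tag{14}
$$
The common marginal $\widehat\mu$ of $\widehat\omega$ satisfies $\widehat\mu\le e^{C\gamma}\sigma$ and $\mathrm{KL}(\mu\|\widehat\mu)\le\mathrm{KL}(p\|\widehat\omega)$. By (F3) and $\log(1+x)\le x$,
$$
\int(\chi-T)_+\,\mathrm d\mu\le\mathrm{KL}(p\|\widehat\omega)+e^{C\gamma}\int_{\{\chi>T\}}e^\chi\,\mathrm d\sigma .
$$
The function $h=e^{\chi/2}$ has $\sigma$-mean $\bar h\le e^{A/2}$, because $\int u\,\mathrm d\sigma=1$. On $\{\chi>T\}$ we have $h>2\bar h$, and so $h^2\le4(h-\bar h)^2$. The Poincaré inequality on $M$ and Lemma 6 give
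$$
\int_{\{\chi>T\}}e^\chi\,\mathrm d\sigma\le C\int|\nabla\chi|^2u\,\mathrm d\sigma\le e^{C\gamma}\mathcal I(p).
$$
Combining these two estimates with (13) and (14) proves the theorem. ∎

### B.3 Proof of Theorem 5 (Finite-Time Convergence Rate)

**Part 1: The excluded self-similarity.** Define
$$
\Sigma_i=\sum_{j\ne i}e^{-\beta|z_i-z_j|^2/2},\qquad J=\sum_i\log(1+1/\Sigma_i),\qquad \widetilde H=n\beta\,\mathrm{Al}+NF(\mu_Z).
$$
Since $1+\Sigma_i=Nv_\beta\,u_{\mu_Z}(z_i)$,
$$
H=\widetilde H-J+N\log(Nv_\beta).\tag{15}
$$
Proposition 1(b) gives $\sum_i(1+\Sigma_i)^{-1}\le1/v_\beta$. Because $\Sigma_i\ge e^{-2\beta}$, we have $\log(1+1/\Sigma_i)\le C\beta/(1+\Sigma_i)$. Moreover,
$$
\nabla J=-\sum_i\frac{\nabla\log\Sigma_i}{1+\Sigma_i},\qquad \sum_j|\nabla_{z_j}\log\Sigma_i|\le2\beta .
$$
Thus, for every configuration,
$$
0\le J\le C\beta^d,\qquad \sum_j|\nabla_{z_j}J|\le C\beta^d.\tag{16}
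$$
The gradient of $\widetilde H$ in pair $a$ is $\nabla\Phi_{\mu_Z}(x_a,y_a)$. Its norm is at most $C\beta$, since $|\nabla_xk|\le\beta k$ and $w\le C$.

**Part 2: The particle free energy.** For a density $\mathbf P$ on $(M^2)^n$, put
$$
\mathcal G_N=\frac1n\mathrm{KL}(\mathbf P\|\omega^{\otimes n})+2\gamma\,\mathbb EF(\mu_Z),\qquad
\mathcal I_N=\frac1n\mathbb E|\nabla(\log\mathbf P+\gamma\widetilde H)|^2 .
$$
Equivalently,
$$
n\mathcal G_N=\int\mathbf P\log\mathbf P+\gamma\,\mathbb E\widetilde H+n\log v_{2\gamma\beta}.\tag{17}
$$
The following consequence of Theorem 2 is proved in Appendix C.2.

**Lemma 7 (Finite-Sample Inequality).** *If $\mathbf P$ is smooth, positive and invariant under permutations of the pairs, then $\mathcal G_N\le e^{C\gamma}(\mathcal I_N+\beta^CN^{-c})$.*

We have $\int e^{\gamma\beta|x-y|^2/2}\,\mathrm d\omega=v_{\gamma\beta}/v_{2\gamma\beta}\le C$. Hence (F3) and Proposition 1(a) give
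$$
\gamma\beta\,\mathbb E\,\mathrm{Al}\le2\mathcal G_N+C,\qquad 2\gamma\,\mathbb E\,\mathrm{Un}\le2\gamma\,\mathbb EF(\mu_Z)\le\mathcal G_N.\tag{18}
$$
Since $\widetilde H\ge0$, equations (15) and (16) also give
$$
\mathrm{Ex}\le\tfrac\beta2\mathrm{Al}+F(\mu_Z)+C\beta^d/N .
$$
For sufficiently large $C_*$, it therefore suffices to prove that $\mathcal G_N(t)\le\Delta$.

**Part 3: Evolution.** Relabel the pairs uniformly at random at time $t_1=t-s$. This does not affect the quantities in the theorem. At all later times, the density $\mathbf P$ is smooth, positive and permutation invariant, and
$$
\partial_t\mathbf P=\beta^{-1}\operatorname{div}\big(\mathbf P\,\nabla(\log\mathbf P+\gamma\widetilde H-\gamma J)\big).
$$
By integration by parts, Young's inequality and (16), the change in $\mathbf P$ contributes at most
$$
-\frac{\mathcal I_N}{2\beta}+\frac{C\gamma^2\beta^{2d}}N
$$
to $\dot{\mathcal G}_N$. By (17), the change in the parameters contributes
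$$
(\gamma\beta)'\,\mathbb E\,\mathrm{Al}+(\log v_{2\gamma\beta})'+2\dot\gamma\,\mathbb EF+2\gamma\dot\beta\,\mathbb E\,\partial_\beta F .
$$
Here
$$
\partial_\beta F(\mu)=-\partial_\beta\log v_\beta-\frac12\iint|x-y|^2\frac{k(x,y)}{u(y)}\,\mu(\mathrm dy)\mu(\mathrm dx),
$$
so $|\partial_\beta F|\le C/\beta$ by Proposition 1(c). With $\theta=|\dot\beta|/\beta+|\dot\gamma|/\gamma$, (18) bounds the parameter contribution by $C\theta(\mathcal G_N+\gamma)$.

Lemma 7 now provides $C_0=C_0(d)\ge1$ such that
$$
\dot{\mathcal G}_N\le-2\lambda\mathcal G_N+C_0\theta(\mathcal G_N+\gamma)+C_0\gamma^2\beta^{C_0}N^{-1/C_0},\qquad \lambda=\frac{e^{-C_0\gamma}}\beta .
$$
Write $\varepsilon_N=\tau^{C_*}N^{-1/C_*}$. For large $C_*$, the hypothesis $\tau\ge\beta e^{C_*\gamma}$ implies that $\lambda\ge C_0\gamma/\tau$ and that the last term is at most $\lambda\varepsilon_N$. Since $\theta\le\varepsilon/\tau$, we conclude that
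$$
\dot{\mathcal G}_N\le-\lambda(\mathcal G_N-\varepsilon-\varepsilon_N),\qquad \lambda\ge1/\tau.\tag{19}
$$

**Part 4: Arbitrary initialization.** On $[t_1,t_1+1]$, each of $\beta$ and $\gamma$ changes by a factor of at most $e$. Compare (2) with the driftless diffusion having the same initial law. By Girsanov's theorem and Part 1, the relative entropy of their path laws is
$$
\int_{t_1}^{t_1+1}\frac{\gamma^2}{4\beta}\,\mathbb E|\nabla H|^2\le C\gamma^2(N\beta+\beta^{2d}).
$$
The heat kernel bound on $M$ shows that the driftless density at time $t_1+1$ is at most $(C\beta^{m/2})^N$. Also, $\widetilde H\le CN\beta$ and $v_{2\gamma\beta}\le1$. Thus (17) gives, for large $C_*$,
$$
\mathcal G_N(t_1+1)\le C\gamma^2(\beta+\beta^{2d}/N)\le\tau/e+\varepsilon_N .
$$
Integrating (19) from $t_1+1$ to $t$ yields $\mathcal G_N(t)\le\varepsilon+\varepsilon_N+\tau e^{-s/\tau}=\Delta$. ∎

### B.4 Proof of Theorem 3 (Global Convergence)

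Apply Theorem 5 with $s=t/2$ and $\tau=\beta(t)e^{C_*\gamma(t)}$. In each case there is $\kappa\in(0,1/2)$ such that $\tau\le t^{1-2\kappa}$ for large $t$.

On $[t/2,t]$ we have $|\dot\beta|/\beta+|\dot\gamma|/\gamma=O(1/t)$, so we can take $\varepsilon=O(t^{-2\kappa})$. The assumption on $N$ gives $\tau^{C_*}N^{-1/C_*}\le1/t$. Hence $\Delta\le t^{-\kappa}$ for large $t$, and the three bounds follow. ∎

### B.5 Proof of Proposition 4 (Non-Convergence for Superlinear Annealing)

Let $\psi(x)=(x\cdot e)^2$ and
$$
V(Z)=\frac1n\sum_a\big(\psi(x_a)+\psi(y_a)+2x_a\cdot y_a\big).
$$
Initially $V=4$, and always $V\le2\int\psi\,\mathrm d\mu_Z+2$. By Dynkin's formula, it suffices to bound the generator applied to $V$ from below by $-C(\gamma/\beta)(1+\beta^d/N)$.

The Laplacian term satisfies this bound. So does the drift from $J$, by (16). The remaining drift is an attraction between partners and a repulsion $-(\gamma/\beta)\nabla\Psi$, where $\mu=\mu_Z$.

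**Attraction.** For a pair with $s=x\cdot y$, the velocities are $2\gamma(y-sx)$ and $2\gamma(x-sy)$. Their contribution to the corresponding summand of $V$ is
$$
2\gamma\big[(1-s)((x+y)\cdot e)^2-(1+s)((x-y)\cdot e)^2\big]+8\gamma(1-s^2)\ \ge\ 4\gamma(1-s^2).
$$

**Repulsion acting on $2x\cdot y$.** By Young's inequality, this contribution is at least
$$
-2\gamma(1-s^2)-\gamma\beta^{-2}\big(|\nabla\Psi(x)|^2+|\nabla\Psi(y)|^2\big).
$$
The attraction absorbs the first term. Since $|\nabla_xk|\le\beta|x-y|k$, Cauchy–Schwarz and Proposition 1(c) give $\int|\nabla\Psi|^2\,\mathrm d\mu\le C\beta$. The second term therefore averages to at least $-C\gamma/\beta$.

**Repulsion acting on $\psi$.** Using $\nabla\psi(x)\cdot x=0$ and the symmetry of $k$, we find
$$
\int\nabla\psi\cdot\nabla\Psi\,\mathrm d\mu=-\beta\iint(\nabla\psi(x)-\nabla\psi(y))\cdot(x-y)\,\frac{k(x,y)}{u(y)}\,\mu(\mathrm dx)\mu(\mathrm dy).
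$$
Because $\nabla\psi$ is Lipschitz, Proposition 1(c) bounds the absolute value of this expression by $C$. This contribution is also at least $-C\gamma/\beta$. ∎

## C Proofs of Supporting Results

### C.1 Proof of Proposition 1 (Properties of the Repulsion)

For a standard Gaussian vector $X$ in $\mathbb R^d$ and unit vectors $x,y$,
$$
e^{\beta x\cdot y}=e^{-\beta}\,\mathbb E\,e^{\sqrt\beta X\cdot(x+y)}.
$$
Writing $\sqrt\beta X=bz$ in polar coordinates gives
$$
k(x,y)=\iint k_b(x,z)k_b(y,z)\,\sigma(\mathrm dz)\,\pi(\mathrm db)
$$
for a positive measure $\pi$ with all exponential moments. Integrating in $y$ shows that $\pi$ is a probability measure.

Put $u_b(z)=\int k_b(y,z)\,\mu(\mathrm dy)$. Then $u(x)$ is the mean of $u_b(z)$ under the probability measure $k_b(x,z)\sigma(\mathrm dz)\pi(\mathrm db)$. Apply Jensen's inequality to $\log t$, $t\log t$ and $1/t$, and integrate in $x$ against $\mu$, $\sigma$ and $\mu$, respectively. This gives
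$$
F(\mu)\ge\iint u_b\log u_b\,\mathrm d\sigma\,\mathrm d\pi\ge\int u\log u\,\mathrm d\sigma\ge0,\qquad
\int\frac{\mathrm d\mu}{u}\le\iint\frac{u_b}{u_b}\,\mathrm d\sigma\,\mathrm d\pi=1 .
$$
The identities in (b) follow from Fubini's theorem.

If $B$ is a ball of radius $\beta^{-1/2}$, then $u\ge e^{-2}\mu(B)/v_\beta$ on $B$. Hence $\int_Bu^{-1}\,\mathrm d\mu\le e^2v_\beta$. The remaining bound in (c) follows by rescaling and applying (3) to $h(y)=(1+|x-y|^2)e^{-|x-y|^2/2}$. ∎

### C.2 Proof of Lemma 7 (Finite-Sample Inequality)

**Part 1: Removing small denominators.** For $0<\delta\le1$, define
$$
F^\delta(\mu)=\int\log(u+\delta)\,\mathrm d\mu,\qquad \Psi^\delta_\mu=\log(u+\delta)+\int\frac{k(\cdot,y)}{u(y)+\delta}\,\mu(\mathrm dy).
$$
Proposition 1(b) and $|\nabla_xk|\le\beta k$ give $0\le F^\delta-F\le\delta$ and
$$
\int|\nabla\Psi_\mu-\nabla\Psi^\delta_\mu|\,\mathrm d\mu\le2\beta\int\frac\delta{u+\delta}\,\mathrm d\mu\le2\beta\delta .
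$$
Both gradients are bounded by $C\beta$, so
$$
\int|\nabla\Psi_\mu-\nabla\Psi^\delta_\mu|^2\,\mathrm d\mu\le C\beta^2\delta.\tag{20}
$$
Let $\|\cdot\|_*$ be the Hilbert norm dual to the Sobolev space $W^{d,2}(M)$. By Sobolev embedding, every probability measure has norm at most $C$.

The functions $k(x,\cdot)$, $\nabla_xk(x,\cdot)$, $\log(u+\delta)$ and $1/(u+\delta)$ have all derivatives up to order $d$ bounded by $C(\beta/\delta)^C$, uniformly in $x$ and $\mu$. Replacing one occurrence of $\mu$ by $\mu'$ at a time therefore gives
$$
|F^\delta(\mu)-F^\delta(\mu')|+\|\nabla\Psi^\delta_\mu-\nabla\Psi^\delta_{\mu'}\|_\infty\le C(\beta/\delta)^C\|\mu-\mu'\|_*.\tag{21}
$$

**Part 2: Conditional laws.** For $0\le r<n$, let $\mathcal F_r$ be generated by the first $r$ pairs. Let $p_r$ be the conditional density of pair $r+1$ given $\mathcal F_r$, and put $\mu_r=\mu_{p_r}$.

Write $\xi_a=\frac12(\delta_{x_a}+\delta_{y_a})$. For $r\ge1$, let $A_r$ and $A_r'$ be the averages of $\xi_a$ over $a\le r$ and $a>r$. Permutation invariance gives $\mu_r=\mathbb E[A_r'\mid\mathcal F_r]$. The variance bound for sampling without replacement gives
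$$
\mathbb E\|A_r-\mu_Z\|_*^2\le\frac Cr,\qquad \mathbb E\|A_r'-\mu_Z\|_*^2\le\frac C{n-r}.
$$
Conditional expectation is an orthogonal projection and $A_r$ is $\mathcal F_r$-measurable, so $\mathbb E\|A_r'-\mu_r\|_*^2\le\mathbb E\|A_r'-A_r\|_*^2$. Bounding the term $r=0$ by $C$, we obtain
$$
\frac1n\sum_{r=0}^{n-1}\mathbb E\|\mu_Z-\mu_r\|_*^2\le\frac Cn\sum_{r=0}^{n-1}\Big(\frac1{r+1}+\frac1{n-r}\Big)\le CN^{-1/2}.\tag{22}
$$

**Part 3: Dissipation.** Let $\nabla_{r+1}$ denote the gradient in pair $r+1$. Differentiating under the integral sign gives
$$
\nabla\log p_r(x_{r+1},y_{r+1})=\mathbb E[\nabla_{r+1}\log\mathbf P\mid\mathcal F_{r+1}].
$$
By Jensen's inequality and permutation invariance,
$$
\mathbb E\,\mathcal I(p_r)\le2\mathcal I_N+4\gamma^2\,\mathbb E\int|\nabla\Psi_{\mu_Z}-\nabla\Psi_{\mu_r}|^2\,\mathrm d\xi_{r+1}.
$$
Insert $\nabla\Psi^\delta_{\mu_Z}$ and $\nabla\Psi^\delta_{\mu_r}$ in the last term. In the truncation error for $\mu_Z$, permutation invariance lets us replace $\xi_{r+1}$ by $\mu_Z$. In the truncation error for $\mu_r$, conditioning on $\mathcal F_r$ replaces it by $\mu_r$. Thus (20) applies to both errors. With (21) and (22), we get
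$$
\frac1n\sum_r\mathbb E\,\mathcal I(p_r)\le2\mathcal I_N+C\gamma^2\big(\beta^2\delta+(\beta/\delta)^CN^{-1/2}\big).
$$

**Conclusion.** The entropy chain rule states that $\mathrm{KL}(\mathbf P\|\omega^{\otimes n})=\sum_r\mathbb E\,\mathrm{KL}(p_r\|\omega)$. Together with $0\le F^\delta-F\le\delta$, (21) and (22), it yields
$$
\mathcal G_N\le\frac1n\sum_r\mathbb E\,\mathcal G(p_r)+C\gamma\big(\delta+(\beta/\delta)^CN^{-1/4}\big).
$$
Apply Theorem 2 to each $p_r$, and take $\delta=N^{-c}$ with $c=c(d)$ sufficiently small. This proves the lemma. ∎
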